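\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\val}[1]{\llbracket #1\rrbracket}
\newcommand{\peq}{\preccurlyeq}
\newcommand{\seq}{\succcurlyeq}
\newcommand{\PLR}{\mathsf{PLR}}
\newcommand{\ALR}{\mathsf{ALR}}
\newcommand{\Grz}{\mathsf{Grz}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cl}{cl}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{A short completeness proof for the logic of\\ polyhedral reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic $\PLR$ extends Grzegorczyk's system $\Grz$ by a binary modality stating that one region can be reached along a path through another. Bezhanishvili, Bussi, Ciancia, Fern\'andez-Duque and Gabelaia showed that $\PLR$ is sound and complete both for finite poset models and for polyhedral models. We give a shorter, self-contained proof of their theorem, in which reachability on a poset is treated as the least solution of its two axioms. A single topological lemma justifies this treatment and transfers truth between posets and polyhedra in both directions. A finite poset countermodel is then defined in one step and verified by one truth lemma.
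\end{abstract}

\section{Introduction}

Since the work of McKinsey and Tarski~\cite{MT44}, modal logic has been used to describe space by reading $\Box$ as topological interior. In \emph{polyhedral semantics} the space is a polyhedron, and the variables denote unions of cells of a triangulation. This restriction raises the logic from $\mathsf{S4}$ to $\Grz$, the logic of finite posets~\cite{BMMP18,ABGM24}.

For the purposes of geometric model checking, the language was extended in~\cite{BCGGLM22} by a \emph{reachability modality} $\gamma$. The formula $\gamma(\varphi,\psi)$ holds at those points from which a path leads through $\varphi$ to $\psi$. Bezhanishvili, Bussi, Ciancia, Fern\'andez-Duque and Gabelaia~\cite{BBCFG24} introduced a calculus $\PLR$ for this language. Their main theorem says that provability in $\PLR$, validity on finite poset models and validity on polyhedral models all coincide. It has since been used to axiomatize a dynamic polyhedral logic~\cite{BBCFG26}, and reachability over arbitrary topological spaces has been axiomatized in~\cite{GF26}.

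The only earlier proof of the theorem that we know is the original one, which is organized around \emph{up-down paths}, a combinatorial substitute for continuous paths. On the geometric side, these are compared with continuous paths in preorders and in polyhedra, and are transported between a poset and its nerve by up-down morphisms. On the logical side, a filtration yields a finite preorder together with a truth lemma. Its clusters are then cut apart, the witnessing paths are repaired, and a second truth lemma is proved.

In this paper we prove the same theorem without up-down paths. On a poset, the truth set of $\gamma(\varphi,\psi)$ is the least set satisfying a closure condition on triples $a\peq c\seq b$, and we work with this condition throughout. This shortens both sides of the argument.

On the geometric side, one lemma computes reachability in any space that maps suitably onto a poset (Lemma~\ref{lem:lift}). Applied to the identity map, it gives the description of $\gamma$ just mentioned, and with it soundness. Applied to two explicit maps defined on polyhedra, it shows that polyhedra and finite posets have the same logic.

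On the logical side, we order the consistent types by their boxed formulas and \emph{break ties by an arbitrary linear order}. The result is a poset from the outset. The two ends of an edge of the canonical frame remain comparable in it, although the edge may be reversed. Such reversals are harmless: the closure condition only asks for a suitable common upper bound, and one is always available (Lemma~\ref{lem:bound}). Hence there is no intermediate model and no path to repair. We assume no result about reachability, and no completeness theorem for $\Grz$. Beyond elementary topology, we use only two basic properties of maximal consistent sets.

Several ingredients come from earlier work. Treating an Until-like operator as a least fixed point is standard~\cite{Kozen83}. Applying an induction rule to a formula that defines a set of types is the method of Kozen and Parikh~\cite{KP81}. It is also used in~\cite{BBCFG24}, from which we borrow the auxiliary formulas attached to $\gamma$, and whose repair of the ends of a path is a precursor of Lemma~\ref{lem:bound}. Replacing clusters by linear orders goes back to Segerberg~\cite{Seg71}, and our use of the formulas $\Box(\theta\to\Box\theta)$ is the classical one~\cite[Chapter~12]{Boolos93}. The two maps from polyhedra to posets are those used in~\cite{BMMP18,ABGM24,BCGGLM22,BBCFG24}, and the second is due to McCord~\cite{McCord66}. Our lifting maps are relatives of the up-down morphisms of~\cite{BBCFG24} and the path-morphisms of~\cite{GF26}.

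Section~\ref{sec:back} fixes the topological notation. Section~\ref{sec:sem} defines the semantics and proves the topological lemma, which Section~\ref{sec:poly} applies to polyhedra. Section~\ref{sec:logic} presents the calculus and proves it sound. Completeness and the main theorem follow in Section~\ref{sec:compl}, and Section~\ref{sec:conc} contains some closing remarks.

\section{Preorders and polyhedra}\label{sec:back}

A preordered set $(W,\peq)$ is always given the \emph{Alexandroff topology}, whose open sets are the upsets. The closure $\cl U$ of a set $U\subseteq W$ then consists of all $a$ such that $a\peq u$ for some $u\in U$.

A \emph{path} from $x$ to $y$ in a space $X$ is a continuous map $\pi\colon[0,1]\to X$ with $\pi(0)=x$ and $\pi(1)=y$. Its \emph{intermediate points} are the points $\pi(t)$ with $0<t<1$. For $A,B\subseteq X$ we write $\gamma_X(A,B)$ for the set of all $x\in X$ from which there is a path to a point of $B$ with all intermediate points in $A$.

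A \emph{simplex} $\sigma\subseteq\mathbb R^n$ is the convex hull of a nonempty affinely independent set of \emph{vertices}. Its \emph{faces} are the simplices spanned by nonempty sets of its vertices, and its \emph{cell} $\sigma^\circ$ consists of the points of $\sigma$ whose barycentric coordinates are all positive. Thus $\sigma$ is the union of the cells of its faces. A \emph{simplicial complex} is a finite set $K$ of simplices in $\mathbb R^n$, closed under taking faces, any two of which are disjoint or meet in a common face. Its \emph{polyhedron} is the subspace $|K|=\bigcup K$ of $\mathbb R^n$, which is partitioned by the cells of the simplices in $K$.

\section{Language and semantics}\label{sec:sem}

\subsection{Models}

Formulas are built from propositional variables by means of $\neg$, $\wedge$, $\Box$ and the binary operator $\gamma$. The other Boolean connectives are abbreviations, as is $\Diamond=\neg\Box\neg$.

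\begin{definition}
A \emph{model} on a space $X$ assigns a set $\val p\subseteq X$ to each variable $p$. The assignment extends to all formulas: $\neg$, $\wedge$ and $\Box$ are read as complement, intersection and interior, and
\[
\val{\gamma(\varphi,\psi)}=\gamma_X(\val\varphi,\val\psi).
\]
A formula $\varphi$ is \emph{valid} in the model if $\val\varphi=X$.

An \emph{Alexandroff model} is a model on a preordered set, and a \emph{finite poset model} is a model on a finite poset. A \emph{polyhedral model} is a model on $|K|$, for a simplicial complex $K$, in which each $\val p$ is a union of cells of $K$.
\end{definition}

Given a map $f\colon X\to W$ and a model $\mathcal M$ on $W$, we let $f^*\mathcal M$ be the model on $X$ that assigns $f^{-1}\val p$ to $p$.

\subsection{Reachability as a least fixed point}

In this subsection, $W$ is a preordered set.

\begin{definition}
Let $U,V\subseteq W$. A set $G\subseteq W$ is \emph{$(U,V)$-stable} if
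\begin{equation}\label{eq:stable}
a\peq c\seq b,\quad c\in U,\quad b\in V\cup(U\cap G)
\qquad\Longrightarrow\qquad a\in G.
\end{equation}
The set $W$ is stable and intersections of stable sets are stable, so there is a least $(U,V)$-stable set. We denote it by $\mu(U,V)$.
\end{definition}

\begin{definition}
A \emph{lifting map} is a continuous surjection $f$ from a space $X$ onto $W$ such that, whenever $f(x)\peq f(y)$, there is a path $\pi$ from $x$ to $y$ with $f(\pi(t))=f(y)$ for all $t>0$.
\end{definition}

\begin{lemma}\label{lem:lift}
If $f\colon X\to W$ is a lifting map and $U,V\subseteq W$, then
\begin{enumerate}
\item $\cl(f^{-1}U)=f^{-1}(\cl U)$;
\item $\gamma_X(f^{-1}U,f^{-1}V)=f^{-1}\mu(U,V)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Continuity gives the inclusion from left to right. If $f(x)\peq u\in U$, choose $y$ with $f(y)=u$. Some path from $x$ to $y$ lies in $f^{-1}U$ for all $t>0$, so $x\in\cl(f^{-1}U)$.

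(ii) Write $Z=\gamma_X(f^{-1}U,f^{-1}V)$ and $G=\mu(U,V)$. Let $\pi$ witness $x\in Z$, and put $\rho=f\circ\pi$. By continuity, for each $s\in[0,1]$ we have $\rho(t)\seq\rho(s)$ for all $t$ near $s$. By~\eqref{eq:stable}, two comparable elements of $U$ are both in $G$ or both outside it. Hence the truth value of ``$\rho(t)\in G$'' is locally constant on $(0,1)$, and therefore constant. For $t<1$ near $1$ we have $\rho(t)\seq\rho(1)\in V$, so $\rho(t)\in G$ by~\eqref{eq:stable}. Thus $\rho$ maps $(0,1)$ into $U\cap G$. For $t>0$ near $0$ we have $f(x)=\rho(0)\peq\rho(t)$, so $f(x)\in G$, again by~\eqref{eq:stable}.

For the converse, it suffices to show that $H=\{w\in W: f^{-1}\{w\}\subseteq Z\}$ is stable, since then $G\subseteq H$. Let $a\peq c\seq b$ with $c\in U$ and $b\in V\cup(U\cap H)$, and let $f(x)=a$. Choose $y,z$ with $f(y)=b$ and $f(z)=c$. The lifting property provides paths from $x$ to $z$ and from $y$ to $z$. Following the first and then the reverse of the second, we get a path from $x$ to $y$ with all intermediate points in $f^{-1}\{c\}\subseteq f^{-1}U$. If $b\in V$, this path witnesses $x\in Z$. Otherwise $y\in f^{-1}U\cap Z$, and we obtain a witness for $x\in Z$ by appending one for $y\in Z$. Hence $a\in H$.
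\end{proof}

\begin{corollary}\label{cor:lift}
\leavevmode
\begin{enumerate}
\item For all $U,V\subseteq W$, the set $\gamma_W(U,V)$ is the least $(U,V)$-stable set.
\item If $f\colon X\to W$ is a lifting map and $\mathcal M$ is a model on $W$, then the same formulas are valid in $\mathcal M$ and in $f^*\mathcal M$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $a\peq b$, then the map sending $0$ to $a$ and $(0,1]$ to $b$ is a path, because every upset containing $a$ contains $b$. So the identity on $W$ is a lifting map, and Lemma~\ref{lem:lift} gives (i). In view of (i), the lemma says that $f^{-1}$ commutes with closure and with $\gamma$. It also commutes with the Boolean operations, so it takes the truth set of each formula in $\mathcal M$ to its truth set in $f^*\mathcal M$. As $f$ is surjective, (ii) follows.
\end{proof}

\section{From polyhedra to posets and back}\label{sec:poly}

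To compare polyhedral and poset semantics, we now only have to exhibit two lifting maps.

\begin{theorem}\label{thm:poly}
Finite poset models and polyhedral models have the same valid formulas.
\end{theorem}

\begin{proof}
Let $K$ be a simplicial complex, regarded as a finite poset under the face relation. Define $\varsigma\colon|K|\to K$ by $\varsigma(x)=\sigma$ for $x\in\sigma^\circ$. This surjection is continuous, since the preimage of a downset $D$ is the closed set $\bigcup D$. If $\varsigma(x)\peq\varsigma(y)=\sigma$, then $x\in\sigma$ and $y\in\sigma^\circ$, so $(1-t)x+ty\in\sigma^\circ$ for $0<t\leq1$. Thus $\varsigma$ is a lifting map. Every polyhedral model over $K$ has the form $\varsigma^*\mathcal M$. By Corollary~\ref{cor:lift}(ii), a formula valid in all finite poset models is therefore valid in all polyhedral models.

Conversely, let $\mathcal M$ be a model on a finite poset $W$, and let $(e_w)_{w\in W}$ be the standard basis of $\mathbb R^W$. Let $K$ consist of the convex hulls of the sets $\{e_w:w\in C\}$, where $C$ ranges over the nonempty chains of $W$. These are faces of a single simplex and $K$ is closed under taking faces, so $K$ is a simplicial complex. For $x\in|K|$, the set $\supp x=\{w:x_w>0\}$ is a nonempty chain, and we put
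\[
m(x)=\max\supp x.
\]
The map $m\colon|K|\to W$ is constant on cells, so $m^*\mathcal M$ is a polyhedral model. By Corollary~\ref{cor:lift}(ii), it remains to check that $m$ is a lifting map.

It is surjective because $m(e_w)=w$. It is continuous because the preimage of an upset $U$ is $\{x\in|K|:x_u>0\text{ for some }u\in U\}$. Finally, suppose that $m(x)\peq m(y)=w$. Then $\supp x\cup\{w\}$ is a chain with maximum $w$. Hence the segment from $x$ to $e_w$ lies in $|K|$, and $m$ equals $w$ on it except possibly at $x$. Likewise, the segment from $e_w$ to $y$ lies in $|K|$, and $m$ equals $w$ on all of it. Together the two segments form the required path.
\end{proof}

\section{The calculus of reachability}\label{sec:logic}

We next recall the calculus of~\cite{BBCFG24}. When $\varphi$ and $\psi$ are understood, we use the abbreviations
\[
A_1(\chi):\quad \psi\vee(\varphi\wedge\chi)\to\Box(\varphi\to\chi),
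\qquad\qquad
A_2(\chi):\quad \Diamond(\varphi\wedge\chi)\to\chi .
\]

\begin{definition}
The logic $\ALR$ has the axiom schemes and rules of $\mathsf{S4}$, the schemes $A_1(\gamma(\varphi,\psi))$ and $A_2(\gamma(\varphi,\psi))$, called \emph{Axiom~1} and \emph{Axiom~2}, and the rules
\[
\text{Rule 1: }\ \frac{\varphi\to\varphi'\qquad\psi\to\psi'}{\gamma(\varphi,\psi)\to\gamma(\varphi',\psi')}
\qquad
\text{Rule 2: }\ \frac{\psi\to\Box(\varphi\to\psi)\qquad\varphi\wedge\Diamond(\varphi\wedge\psi)\to\psi}{\gamma(\varphi,\psi)\to\Diamond(\varphi\wedge\psi)}.
\]
The logic $\PLR$ has in addition the $\Grz$ scheme $\Box(\Box(\theta\to\Box\theta)\to\theta)\to\Box\theta$.
\end{definition}

\begin{proposition}\label{prop:sound}
Theorems of $\ALR$ are valid in all Alexandroff models, and theorems of $\PLR$ are valid in all finite poset models.
\end{proposition}

\begin{proof}
Fix an Alexandroff model. We show that the axioms are valid in it and that the rules preserve validity in it. This is clear for $\mathsf{S4}$ and for Rule~1.

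Let $U=\val\varphi$, $V=\val\psi$ and $G=\val\chi$. Then $G$ is stable if and only if $A_1(\chi)$ and $A_2(\chi)$ are valid. Indeed, \eqref{eq:stable} yields $A_1(\chi)$ on taking $a=c$, and $A_2(\chi)$ on taking $b=c$. Conversely, under the hypotheses of~\eqref{eq:stable}, $A_1(\chi)$ gives $c\in G$, and then $A_2(\chi)$ gives $a\in G$. Axioms~1 and~2 are therefore valid by Corollary~\ref{cor:lift}(i).

Suppose that the premises of Rule~2 are valid, and let $\chi=\Diamond(\varphi\wedge\psi)$. By the second premise, $\psi\vee(\varphi\wedge\chi)$ implies $\psi$. By the first, $\psi$ implies $\Box(\varphi\to\psi)$, and hence $\Box(\varphi\to\chi)$. So $A_1(\chi)$ is valid, and so is $A_2(\chi)$, since $\Diamond\chi$ implies $\chi$. Corollary~\ref{cor:lift}(i) gives $\val{\gamma(\varphi,\psi)}\subseteq\val\chi$, as required.

Finally, if $\Box\theta$ fails at a point $w$ of a finite poset, take a maximal $v\seq w$ refuting $\theta$. Then $\Box(\theta\to\Box\theta)$ holds at $v$, so the antecedent of the $\Grz$ axiom fails at $w$.
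\end{proof}

The two rules make $\gamma(\varphi,\psi)$ the least solution of its axioms in the calculus as well.

\begin{lemma}\label{lem:ind}
In either logic, if $A_1(\chi)$ and $A_2(\chi)$ are provable, then so is $\gamma(\varphi,\psi)\to\chi$.
\end{lemma}

\begin{proof}
Let $\delta=\psi\vee(\varphi\wedge\chi)$, so that $A_1(\chi)$ reads $\delta\to\Box(\varphi\to\chi)$. By the reflexivity axiom and the definition of $\delta$, we have $\vdash\varphi\to(\delta\leftrightarrow\chi)$. Hence $A_1(\chi)$ gives $\vdash\delta\to\Box(\varphi\to\delta)$, while $A_2(\chi)$ gives $\vdash\Diamond(\varphi\wedge\delta)\to\chi$ and so $\vdash\varphi\wedge\Diamond(\varphi\wedge\delta)\to\delta$. By Rules~1 and~2, each formula in the list
\[
\gamma(\varphi,\psi),\qquad\gamma(\varphi,\delta),\qquad\Diamond(\varphi\wedge\delta),\qquad\chi
\]
provably implies the next.
\end{proof}

\section{Polyhedral completeness}\label{sec:compl}

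By a \emph{theory} we mean a maximal $\PLR$-consistent set of formulas. For theories $T$ and $S$, write $T\mathrel RS$ if $\theta\in S$ whenever $\Box\theta\in T$. We use two standard facts, which depend only on propositional logic and the normality of $\Box$ \cite[Section~4.2]{BRV01}. First, a formula is provable if and only if it belongs to every theory. Second, $\Box\theta\in T$ if and only if $\theta\in S$ for all $S$ with $T\mathrel RS$.

\subsection{The poset of types}

Fix a formula $\alpha$. Let $\Sigma$ consist of all subformulas of $\alpha$ and all subformulas of
\begin{equation}\label{eq:aux}
\Box\neg\varphi,\qquad\Box(\varphi\to\gamma(\varphi,\psi)),\qquad\Box\neg(\varphi\wedge\gamma(\varphi,\psi)),
\end{equation}
where $\gamma(\varphi,\psi)$ ranges over the subformulas of $\alpha$ of that form. This introduces no new formulas with main connective $\gamma$, so $\Sigma$ contains the formulas~\eqref{eq:aux} whenever it contains $\gamma(\varphi,\psi)$. Let
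\[
\Sigma^+=\Sigma\cup\{\Box(\theta\to\Box\theta):\Box\theta\in\Sigma\}.
\]

\begin{definition}
The \emph{type} of a theory $T$ is $\overline T=T\cap\Sigma^+$. Let $W$ be the finite set of all types, and fix any linear order $\leq$ on $W$. For $a\in W$, let $a^\Box$ be the set of formulas in $a$ of the form $\Box\theta$. Define
\[
a\peq b\quad\Longleftrightarrow\quad a^\Box\subsetneq b^\Box,\ \text{ or }\ a^\Box=b^\Box\text{ and }a\leq b.
\]
This is a partial order. We let $\mathcal M_\alpha$ be the model on $(W,\peq)$ with $\val p=\{a\in W:p\in a\}$.
\end{definition}

If $T\mathrel RS$, then $\overline T{}^\Box\subseteq\overline S{}^\Box$ by the transitivity axiom. In particular, $\overline T$ and $\overline S$ are comparable under $\peq$.

\begin{lemma}\label{lem:box}
Let $\Box\theta\in\Sigma$ and $a\in W$. Then $\Box\theta\in a$ if and only if $\theta\in b$ for all $b\seq a$.
\end{lemma}

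\begin{proof}
If $\Box\theta\in a\peq b$, then $\Box\theta\in b$, and $\theta\in b$ by the reflexivity axiom. Now let $a=\overline T$ with $\Box\theta\notin T$. We need some $b\seq a$ with $\theta\notin b$. If $\theta\notin T$, take $b=a$. Otherwise $T$ omits $\theta\to\Box\theta$, and hence omits $\Box(\theta\to\Box\theta)$. By the $\Grz$ axiom, $T$ also omits $\Box(\Box(\theta\to\Box\theta)\to\theta)$. So there is $S$ with $T\mathrel RS$ that contains $\Box(\theta\to\Box\theta)$ and omits $\theta$. Then $\overline T{}^\Box\subsetneq\overline S{}^\Box$, and we take $b=\overline S$.
\end{proof}

The next lemma turns an edge of $R$ into a triple of the kind occurring in~\eqref{eq:stable}.

\begin{lemma}\label{lem:bound}
Let $\Box\neg\varphi\in\Sigma$. If $T\mathrel RS$ and $\varphi\in S$, then there is $c\in W$ with $\overline T\peq c\seq\overline S$ and $\varphi\in c$.
\end{lemma}

\begin{proof}
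If $\overline T\peq\overline S$, take $c=\overline S$. Otherwise $\overline S\peq\overline T$. Since $\Box\neg\varphi\notin T$, Lemma~\ref{lem:box} provides $c\seq\overline T$ with $\varphi\in c$.
\end{proof}

\subsection{The truth lemma}

\begin{lemma}\label{lem:truth}
In $\mathcal M_\alpha$ we have $\val\theta=\{a\in W:\theta\in a\}$ for every $\theta\in\Sigma$.
\end{lemma}

\begin{proof}
We use induction on $\theta$. The cases of variables and Boolean connectives are immediate, and the case of $\Box$ is Lemma~\ref{lem:box}. Let $\theta=\gamma(\varphi,\psi)$, and put
\[
U=\{a:\varphi\in a\},\qquad V=\{a:\psi\in a\},\qquad H=\{a:\theta\in a\},\qquad G=\val\theta .
\]
By the induction hypothesis and Corollary~\ref{cor:lift}(i), $G$ is the least $(U,V)$-stable set.

To prove $G\subseteq H$, we check that $H$ is stable. Let $a\peq c\seq b$ with $c\in U$ and $b\in V\cup(U\cap H)$. Axiom~1 gives $\Box(\varphi\to\theta)\in b$, so $\varphi\wedge\theta\in c$ by Lemma~\ref{lem:box}. By the same lemma, $\Box\neg(\varphi\wedge\theta)\notin a$. Axiom~2 now gives $\theta\in a$, that is, $a\in H$.

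To prove $H\subseteq G$, consider the formula
\[
\chi=\bigvee_{a\in G}\Big(\bigwedge_{\eta\in a}\eta\ \wedge\bigwedge_{\eta\in\Sigma^+\setminus a}\neg\eta\Big),
\]
which belongs to a theory $T$ exactly when $\overline T\in G$. Suppose that $T\mathrel RS$ and $\varphi\in S$. By Lemma~\ref{lem:bound}, $\overline T$ and $\overline S$ have a common upper bound in $U$. Applying~\eqref{eq:stable} to this triple in both directions, we obtain
\[
\overline T\in V\cup(U\cap G)\ \Longrightarrow\ \overline S\in G,
\qquad\qquad
\overline S\in U\cap G\ \Longrightarrow\ \overline T\in G.
\]
As this holds for all such $T$ and $S$, the first implication shows that every theory contains $A_1(\chi)$, and the second that every theory contains $A_2(\chi)$. Both formulas are therefore provable. By Lemma~\ref{lem:ind} we have $\vdash\theta\to\chi$, and so $H\subseteq G$.
\end{proof}

We can now derive the main theorem of~\cite{BBCFG24}.

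\begin{theorem}\label{thm:main}
For every formula $\alpha$, the following conditions are equivalent:
\begin{enumerate}
\item $\PLR\vdash\alpha$;
\item $\alpha$ is valid in every finite poset model;
\item $\alpha$ is valid in every polyhedral model.
\end{enumerate}
\end{theorem}

\begin{proof}
Conditions (ii) and (iii) are equivalent by Theorem~\ref{thm:poly}, and (i) implies (ii) by Proposition~\ref{prop:sound}. If (i) fails, then some theory $T$ omits $\alpha$. By Lemma~\ref{lem:truth}, $\alpha$ is false at the point $\overline T$ of the finite poset model $\mathcal M_\alpha$, so (ii) fails.
\end{proof}

\begin{remark}
The same argument gives the other completeness theorem of~\cite{BBCFG24}, namely that of $\ALR$ for finite Alexandroff models. Use maximal $\ALR$-consistent sets, and let $a\peq b$ mean $a^\Box\subseteq b^\Box$. Then $T\mathrel RS$ implies $\overline T\peq\overline S$, so Lemmas~\ref{lem:box} and~\ref{lem:bound} hold without the $\Grz$ axiom. The proof of Lemma~\ref{lem:truth} is unchanged.
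\end{remark}

\section{Conclusions}\label{sec:conc}

We have obtained the completeness of $\PLR$ by matching two descriptions of reachability as a least solution, a semantic one (Corollary~\ref{cor:lift}) and a syntactic one (Lemma~\ref{lem:ind}). The two parts of the calculus do separate work in the completeness proof. The $\Grz$ axiom is used only in Lemma~\ref{lem:box}, and the reachability rules only in Lemma~\ref{lem:ind}.

Breaking ties linearly may create long chains, so the construction makes no attempt to keep the dimension of the resulting polyhedron small. It would be interesting to see whether stable sets and lifting maps are also useful for polyhedra of bounded dimension, where the order on types would have to be chosen with more care.

\end{document}
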